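# How Far Can Anchor Points Be Relaxed in Label-noise Learning under Resampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling a dataset with weights on instances and on clean classes preserves both the label-noise transition matrix and the anchor points. The sufficiently scattered assumption, by contrast, survives every resampling only if anchor points exist, at least as limits. We ask how far anchor points can be relaxed without losing this invariance. We consider assumptions that depend only on the convex hull of the clean posteriors and are preserved by adding instances, renaming classes and changing class priors.

We prove that any such assumption which identifies the transition matrix must forbid $k$ classes from *dominating* more than $\max(0,k-2)$ others. Here a class is dominated if its posterior is at most a constant times their total. Conversely, the same bound on dominated linear functions of the posterior identifies every invertible, diagonally dominant transition matrix. The two conditions coincide after an arbitrarily small enlargement of the set of posteriors. Thus anchor points cannot be relaxed in this sense for $C\le3$ classes, and can be for every $C\ge4$. For example, for $s\ge2$, having a posterior supported on exactly each set of $s$ classes guarantees identifiability, whatever the nonzero values, if and only if $s<C/2$.

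## 1 Introduction

Loss correction turns noisy labels into a consistent classifier once the transition matrix $T$ is known (Natarajan et al., 2013; Patrini et al., 2017). Noisy data alone do not determine $T$, so something must be assumed about the clean distribution. The classical choice is that every class has an anchor point, an instance whose clean label is certain (Liu & Tao, 2016). Li et al. (2021) weakened this to a *sufficiently scattered* assumption. Under it, the columns of $T$ span the smallest simplex containing the noisy posteriors. They presented it as the mildest assumption known to identify $T$.

**Motivation.** The frequencies of instances and classes in a dataset often reflect how it was collected. Li et al. themselves rebalance Clothing1M by undersampling. Anchor points are indifferent to these frequencies. Sufficient scattering is not, because it requires the posteriors to surround a ball centered at the uniform distribution. In a five-class example below, making one class four times rarer is enough for volume minimization to return a wrong matrix. We therefore ask which relaxations of anchor points hold regardless of how the data were sampled.

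We answer this for assumptions that, like the two above, assert that certain posteriors occur and treat all classes alike (Definition 1). Transition matrices are invertible and diagonally dominant throughout.

* **Lower bound.** If $k$ classes dominate $\max(1,k-1)$ others, every identifying assumption of this kind fails for some class prior (Theorems 1 and 3). To hold for all priors, an assumption must make any $\lceil C/2\rceil$ classes jointly negligible somewhere in the feature space (Corollary 1).
* **Matching condition.** We give a *sufficiently exclusive* assumption that survives resampling and identifies $T$ (Theorem 2). It meets the lower bound up to an arbitrarily small enlargement of the set of posteriors (Theorem 3). The identifying criterion counts vertices on facets instead of measuring volume.
* **Consequences.** We obtain a sharp threshold for identification from supports alone (Theorem 4). We also give a consistent estimator under a margin condition and a known rate for learning the noisy posterior (Theorem 5). For every even $C\ge4$, some Gaussian classes satisfy our assumption although volume minimization fails for every prior and every positive $T$ (Proposition 2).

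Section 2 sets up the problem, and Section 3 presents the criterion. Section 4 states the theoretical results. Related works and examples follow in Sections 5 and 6, and Section 7 concludes. Proofs are in the appendix.

## 2 Label-Noise Learning under Resampling

Let $C\ge2$, and let $\Delta\subset\mathbb R^C$ be the probability simplex. We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the all-ones vector, and $v_S=\sum_{i\in S}v_i$ for a set $S$ of classes. The columns of a matrix $U$ are $U_1,\dots,U_C$. Their convex hull is $\mathrm{Sim}\{U\}$, and their conic hull is $\mathrm{cone}\{U\}$.

A *model* consists of a law of $(X,Y)$ with positive class priors and a matrix $T\in\mathbb T$. Here $\mathbb T$ is the set of invertible column-stochastic matrices that are diagonally dominant in the sense that $T_{jj}>T_{ij}$ for $i\ne j$. The clean posterior is $h(x)\in\Delta$, and the posterior of the noisy label $\tilde Y$ is
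$$q(x)=Th(x).$$

The *posterior cone* $K$ is the smallest closed convex cone that contains $h(X)$ almost surely. It records which posteriors occur and ignores how often. We read the two standard assumptions as conditions on $K$.

* **Anchor points:** $K=\mathbb R^C_+$. This allows anchors that are reached only in the limit. It is the joint irreducibility of Blanchard & Scott (2014).
* **Sufficient scattering:** $K$ contains $\mathcal R=\{v:\mathbf 1^\top v\ge\sqrt{C-1}\,\|v\|_2\}$, and the only orthogonal matrices $Q$ with $K\subseteq\mathrm{cone}\{Q\}$ are permutations.

A *resampling* reweights the law of $(X,Y)$ in proportion to $a(x)d_y$, where $a$ is positive and bounded and each $d_y>0$. This is also called factorizable joint shift (Tasche, 2022). It keeps $T$ and replaces $K$ by $DK$, where $D=\mathrm{diag}(d)$.

**Definition 1.** An *assumption* is a family $\mathcal A$ of closed convex cones in $\mathbb R^C_+$. A model satisfies it if $K\in\mathcal A$. The assumption is

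* *monotone* if every closed convex cone between a member and $\mathbb R^C_+$ is a member;
* *symmetric* if it is closed under permuting coordinates;
* *admissible* if it is monotone, symmetric, and closed under $K\mapsto DK$ for positive diagonal $D$;
* *identifying* if any two models that satisfy it and share the law of $(X,\tilde Y)$ have the same $T$.

Both standard assumptions are monotone and symmetric, and the anchor-point assumption is admissible. One might try to protect sufficient scattering from class imbalance by imposing it on $\mathrm{diag}(\pi)^{-1}K$, where $\pi$ is the class prior. This corresponds to the normalization of Fu et al. (2018). That version depends on instance frequencies, however, and fares no better under resampling.

**Proposition 1.**

(a) *Suppose $T$ has positive entries and minimizes $|\det U|$ over all $U\in\mathbb T$ with $q(X)\in\mathrm{Sim}\{U\}$ almost surely. Then $\mathbf 1-e_i\in K$ for every $i$.*

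(b) *Fix one of three properties: the hypothesis of (a), sufficient scattering of $K$, or sufficient scattering of $\mathrm{diag}(\pi)^{-1}K$. If it holds after every resampling, then $K=\mathbb R^C_+$.*

## 3 The Facet Majority Criterion

By Proposition 1, we need a way to compare simplices that does not use their volume. Call an invertible column-stochastic matrix $U$ *feasible* if $q(X)\in\mathrm{Sim}\{U\}$ almost surely.

If one simplex lies strictly inside another, every facet of their joint convex hull contains only vertices of the outer one. We extend this comparison to simplices that cross.

**Definition 2.** For invertible column-stochastic $T$ and $U$, write $T\preceq U$ if every facet of $\mathrm{conv}(\mathrm{Sim}\{T\}\cup\mathrm{Sim}\{U\})$ contains either more columns of $U$ than of $T$, or exactly $C-1$ columns of each.

Our criterion is
$$\text{find a feasible }\hat T\in\mathbb T\text{ such that }\hat T\preceq U\text{ for every feasible }U.\tag{1}$$
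It uses only the noisy distribution. Two simplices need not be comparable, so the existence of a solution is part of what must be proved.

## 4 Theoretical Results

For a nonempty set $S$ of classes, define
$$V(S)=\{y\in\mathbb R^C:\ \text{for some }M,\ |y^\top v|\le Mv_S\text{ for all }v\in K\},$$
$$\mathrm{cl}(S)=\{j:e_j\in V(S)\}.$$
We say that $S$ *dominates* the classes in $\mathrm{cl}(S)$. These become negligible whenever the classes in $S$ do. The subspace $V(S)$ contains all linear functions with this behavior, so
$$|S|\le|\mathrm{cl}(S)|\le\dim V(S).$$
We call $K$ *regular* if the second inequality is an equality for every $S$. Put
$$b(k)=\max(k,\,2k-2).$$

**Definition 3 (Sufficiently Exclusive).** The cone $K$ is sufficiently exclusive if $\dim V(S)\le b(|S|)$ for every nonempty $S$.

This assumption is symmetric. Enlarging $K$ shrinks $V(S)$, and replacing $K$ by $DK$ replaces $V(S)$ by $D^{-1}V(S)$. It is therefore admissible. Anchor points satisfy it, with $\dim V(S)=|S|$.

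We begin with the lower bound.

**Theorem 1.** *Let $\mathcal A$ be monotone and symmetric. Let $S,N$ be disjoint nonempty sets of classes with $|N|\ge|S|-1$, and let $0<r<1/2$. Suppose some $K\in\mathcal A$ satisfies*
$$v_N\le(1-r)\,v_S\quad\text{for all }v\in K.$$
*Then there are two models on a finite feature space that satisfy $\mathcal A$, share the law of $(X,\tilde Y)$, and have transition matrices differing by $r$ in some entry. For every learner and sample size, the expected excess clean 0–1 risk is at least $r/4$ in one of them.*

**Corollary 1.** *Let $\mathcal A$ be monotone, symmetric and identifying, and let $|S|=\lceil C/2\rceil$. If a model satisfies $\mathcal A$ after the priors of $S$ are multiplied by $\kappa$, then in the original model*
$$\operatorname*{ess\,inf}_x\,P(Y\in S\mid X=x)\le\frac1{1+\kappa}.$$
*If $\mathcal A$ is also admissible, this infimum is zero in every model satisfying $\mathcal A$.*

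The next theorem goes in the opposite direction.

**Theorem 2.** *If $K$ is sufficiently exclusive, then $T$ is the unique solution of criterion (1). In particular, the sufficiently exclusive assumption is identifying, and the noisy distribution determines $h$.*

To compare the two theorems, let $K^\varepsilon$ be the closed convex cone generated by all $Dv$, where $v\in K$ and $D$ is diagonal with entries in $[1,1+\varepsilon]$. This adds copies of each instance whose logits are perturbed by at most $\varepsilon$.

**Theorem 3.** *Every cone in an admissible identifying assumption satisfies*
$$|\mathrm{cl}(S)|\le b(|S|)\quad\text{for all nonempty }S.\tag{2}$$
*For any posterior cone $K$ and any $\varepsilon>0$, the following are equivalent:*

1. *$K$ satisfies (2);*
2. *$K^\varepsilon$ is sufficiently exclusive;*
3. *$K^\varepsilon$ belongs to some admissible identifying assumption.*

*If $K$ is regular, the equivalence also holds with $K$ in place of $K^\varepsilon$.*

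On regular cones, therefore, Definition 3 is implied by *every* admissible identifying assumption.

For $C\le3$, condition (2) says that no class is dominated by the rest. By compactness of $K\cap\Delta$, this gives $K=\mathbb R^C_+$, so no relaxation is possible.

For $C\ge4$, let $K$ be generated by the uniform distributions on all sets of $\lfloor C/2\rfloor$ classes. Then $\mathrm{cl}(S)=S$ for $|S|\le\lceil C/2\rceil$, and $b(|S|)\ge C$ for larger $S$. Hence $K^\varepsilon$ is sufficiently exclusive. No class has an anchor in $K^\varepsilon$, and no $\lceil C/2\rceil+1$ classes are ever jointly negligible. The number $\lceil C/2\rceil$ in Corollary 1 is thus optimal.

A natural special case can be settled with no enlargement. Let $\mathcal A_s$ be the admissible assumption that, for each set of $s$ classes, $K$ contains a vector with exactly that support.

**Theorem 4.** *For $2\le s\le C$, the assumption $\mathcal A_s$ is identifying if and only if $s<C/2$. In that case it implies that $K$ is sufficiently exclusive.*

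For $s=C/2$, the proof gives two indistinguishable models whose common cone is the $K$ of the preceding example. That cone satisfies (2), so the enlargement in Theorem 3 cannot be dropped in general.

**Learning from samples.** For a law $\nu$ on $\Delta$ and an integer $M\ge1$, define
$$\omega_M(\nu)=\min_S\ \inf_{\dim W=b(|S|)+1}\ \max_{y\in W,\ \|y\|_2=1}\int\big(|y^\top v|-Mv_S\big)_+\,d\nu(v).$$
Here $S$ ranges over nonempty sets with $b(|S|)<C$, and $W$ over subspaces of $\mathbb R^C$. Let $\mathcal N_j$ be the set of laws with $\omega_M\ge e^{-jM}$ for all $M$. A model has an *exponential margin* if the law of $h(X)$ lies in some $\mathcal N_j$.

Fit $\hat q_n$, with values in $\Delta$, to $n$ noisy examples. Let $\hat\rho_n$ be the empirical law of $\hat q_n$ on $n$ fresh instances. Given $\lambda_n>0$, choose $(\hat T_n,\hat\nu,\hat\jmath)$ measurably, with objective value within $\lambda_n/4$ of
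$$\inf_{U\in\mathbb T,\ j\in\mathbb N,\ \nu\in\mathcal N_j}\ \mathcal W(U_\#\nu,\hat\rho_n)+\lambda_nj.\tag{3}$$
Here $\mathcal W$ is the 1-Wasserstein distance for the $\ell_1$ norm, and $U_\#\nu$ is the image of $\nu$ under $U$.

**Theorem 5.**

(a) *An exponential margin implies that $K$ is sufficiently exclusive. The converse holds when $h$ takes finitely many values.*

(b) *Suppose the model has an exponential margin, $1/\log n\le\lambda_n\to0$, and $\mathbb E\|\hat q_n(X)-q(X)\|_1=o(\lambda_n)$. Then $\hat T_n\to T$ in probability. The clean risk of $x\mapsto\arg\max_i(\hat T_n^{-1}\hat q_n(x))_i$ converges in probability to the Bayes risk.*

## 5 Related Works

**Irreducibility.** The closest earlier results come from mutual contamination models. For two classes, Scott et al. (2013) showed that mutual irreducibility is sufficient for identifiability and, under natural requirements, necessary. Blanchard & Scott (2014) and Katz-Samuels et al. (2019) developed the multiclass theory under joint irreducibility, which in our notation is $\mathrm{cl}(S)=S$ for all $S$. To our knowledge, it was the only admissible assumption known to be identifying. Theorem 3 shows that it is the only one exactly when $C\le3$.

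**Scattering.** Sufficient scattering comes from nonnegative matrix factorization (Huang et al., 2014). Its guarantee for volume minimization is due to Fu et al. (2015) and Lin et al. (2015), and Li et al. (2021) brought it to label noise. Barbarino et al. (2025) proved robustness under a stronger form of it. Sufficient scattering and our assumption are incomparable. The former can hold without anchors at $C=3$, while Proposition 2 gives models where only ours holds.

**Other assumptions.** Face-based methods (Ge & Zou, 2015; Abdolali & Gillis, 2021) also exploit zero patterns. They restrict the remaining data points, so their hypotheses are not monotone. Clusterability (Zhu et al., 2021) and conditional independence of features (Hirose et al., 2026) use structure that $K$ does not record. Our lower bound does not apply to these approaches.

**Borrowed ideas.** Proposition 1(a) is a version of the facet-centroid theorem of Klee (1986). The sign count in Theorem 4 adapts the Radon argument for neighborly polytopes (Grünbaum, 2003, Chapter 7). The planar configuration in Proposition 2 follows a known way to pierce all triangles of a convex polygon (cf. Katchalski & Meir, 1988). Estimator (3) uses the classical device of a countable union of compact models (cf. Le Cam & Schwartz, 1960).

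## 6 Examples

**Mild imbalance.** Let $C=5$. Take ten equally likely instances, one for each pair of classes, with posterior $(1/2,1/2)$ on that pair. Multiply the prior of class 1 by $1/4$. Its posterior is now at most $1/5$, so $(\mathbf 1-e_2)/4\notin K$. By Proposition 1, volume minimization fails for every positive $T$. By Theorems 2 and 4, criterion (1) succeeds for every prior.

**Pairwise confusion.** Let $G$ be a graph on the classes with no isolated vertex. Suppose the posteriors consist of two distinct distributions supported on each edge. Then $K$ is regular, and $\mathrm{cl}(S)\setminus S$ is the set of isolated vertices of $G-S$. Condition (2) becomes a Hall-type condition:

> Every nonempty independent set $N$ has at least $|N|+2$ neighbors.

By Theorem 3, this decides exactly whether some admissible identifying assumption covers the model. It holds, for instance, when $C\ge5$ classes lie on a circle and each can be confused with its two nearest neighbors on either side.

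**Gaussian classes.** Exact zeros in the posterior are not needed. In the next result, the learner is not told that the classes are Gaussian.

**Proposition 2.** *Let $X\mid Y=j$ be Gaussian with identity covariance and mean $m_j\in\mathbb R^d$, where the means are distinct.*

(a) *The cone $K$ is regular, and $\mathrm{cl}(S)=\{j:m_j\in\mathrm{conv}\{m_i:i\in S\}\}$. If (2) holds, the model has an exponential margin.*

(b) *For every even $C\ge4$, there are means in $\mathbb R^2$ such that, for every prior, $K$ is sufficiently exclusive and $C/2-1$ classes have posterior bounded away from one. For these means, $K$ is never sufficiently scattered, and no positive $T\in\mathbb T$ has minimum volume.*

## 7 Discussion and Conclusion

Within the assumptions of Definition 1, we have determined how far anchor points can be relaxed under resampling, up to an arbitrarily small enlargement of the posterior cone. A set of $k\ge2$ classes may dominate $k-2$ others, and it may not dominate $k-1$. Volume minimization attains none of this relaxation uniformly over priors when $T$ is positive, while criterion (1) attains it.

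We do not claim that (1) or (3) can be solved in polynomial time, and a practical training objective remains to be found. An exact classification of the irregular cones that satisfy (2) also remains open.

## A Appendix

We use two elementary facts. First, $K\cap\Delta$ is the convex hull of the support of $h(X)$. Second, an inequality $|y^\top v|\le Mv_S$ holds on $K$ if and only if it holds almost surely at $v=h(X)$, because it defines a closed convex cone.

### A.1 Proof of Proposition 1

(a) Suppose $\mathbf 1-e_i\notin K$. By separation, there is a $y$ with $y^\top v\ge0$ on $K$ and $\sum_{j\ne i}y_j<0$. For small $t>0$, put $w_j=ty_j/(1+ty_i)$ for $j\ne i$, and define
$$U_i=T_i,\qquad U_j=\frac{T_j-w_jT_i}{1-w_j}\quad(j\ne i).$$
These columns sum to one. Since $T$ is positive, $U\in\mathbb T$ for small $t$. For $v\in K$,
$$Tv=\frac{v_i+ty^\top v}{1+ty_i}\,U_i+\sum_{j\ne i}(1-w_j)v_jU_j.$$
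All coefficients are nonnegative, so $U$ is feasible. Moreover, $\det U=\det T/\prod_{j\ne i}(1-w_j)$, and
$$\prod_{j\ne i}(1-w_j)=1-t\sum_{j\ne i}y_j+O(t^2)>1.$$
This contradicts the minimality of $T$.

(b) We have $\mathbf 1-e_i\in\mathcal R$. Hence either of the first two properties gives $D^{-1}(\mathbf 1-e_i)\in K$ for every $i$ and every positive diagonal $D$. Every $e_j$ is a limit of such vectors, so $K=\mathbb R^C_+$.

For the third property, reweight instances only. This keeps $K$ fixed. The resulting priors $\pi=\mathbb E\,h(X)$ form a convex set. Concentrating the weights shows that its closure contains the support of $h(X)$, and hence $K\cap\Delta$. Each such prior satisfies
$$\pi-\pi_ie_i=\mathrm{diag}(\pi)(\mathbf 1-e_i)\in K.$$
Thus $K$ is closed under setting a coordinate to zero. Since $K$ contains a positive vector, it contains every $e_j$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

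Rename the classes so that $1\in S$, and put $S_0=S\setminus\{1\}$. Shrinking $N$ preserves the inequality in the hypothesis, so assume $|N|=\max(1,|S_0|)$. Put $\beta=r/(1-r)<1$.

**The matrices.** For a set $A$ not containing 1, let $F^A$ flip each class in $A$ to class 1 with probability $r$. Its $j$th column is $(1-r)e_j+re_1$ for $j\in A$, and $e_j$ otherwise. Then $F^A\in\mathbb T$, and
$$\mathrm{cone}\{F^A\}=\{u\ge0:u_1\ge\beta u_A\}.$$
Take $T=F^{S_0}$ and $T'=F^N$. They differ by $r$ in entry $(1,j)$ for each $j\in N$.

**The cones.** Let $L=\mathrm{cone}\{T\}\cap\mathrm{cone}\{T'\}$, a full-dimensional polyhedral cone. Substitution gives
$$T^{-1}L=\{v\ge0:v_1+rv_{S_0}\ge\beta v_N\},$$
$$T'^{-1}L=\{v\ge0:v_1+rv_N\ge\beta v_{S_0}\}.$$
On $K$ we have $\beta v_N\le rv_S\le v_1+rv_{S_0}$. Hence the first cone contains $K$ and belongs to $\mathcal A$ by monotonicity.

If $S_0\ne\emptyset$, exchanging $S_0$ with $N$ maps the first cone to the second, which then belongs to $\mathcal A$ by symmetry. If $S_0=\emptyset$, the second cone is $\mathbb R^C_+$, which belongs to $\mathcal A$ by monotonicity.

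**The models.** Fix $j\in N$ and put $\alpha=1/(2-r)>1/2$. Give mass $1-r/2$ to an instance $x_0$ with
$$q(x_0)=\alpha e_1+(1-\alpha)e_j\in L.$$
Divide the remaining mass equally among instances whose noisy posteriors are the vertices of $L\cap\Delta$. Set $h=T^{-1}q$ and $h'=T'^{-1}q$. The two models share the law of $(X,\tilde Y)$, and their posterior cones are the two cones above. These cones are full-dimensional, so all class priors are positive.

**The risk.** At $x_0$,
$$h(x_0)=\alpha e_1+(1-\alpha)e_j,\qquad h'(x_0)=(1-\alpha)e_1+\alpha e_j.$$
For any prediction at $x_0$, the two excess risks sum to at least $(1-r/2)(2\alpha-1)=r/2$. A learner's output has the same law in both models. One of its two expected excess risks is therefore at least $r/4$. This proves Theorem 1.

For Corollary 1, let $N$ be the complement of $S$. It is nonempty, and $|N|\ge|S|-1$. Suppose $h_S\ge\gamma>1/(1+\kappa)$ almost surely. After reweighting, the cone satisfies $v_N\le\theta v_S$ with
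$$\theta=\frac{1-\gamma}{\kappa\gamma}<1.$$
Theorem 1 with $r=\min(1-\theta,1/3)$ shows that $\mathcal A$ is not identifying, a contradiction. For admissible $\mathcal A$, let $\kappa\to\infty$. ∎

### A.3 Proof of Theorem 2

In the following two lemmas, $T$ and $U$ are invertible and column-stochastic. Diagonal dominance is not used.

**Lemma 1.** *If $q=Th$, the cone of $h$ is sufficiently exclusive, and $U$ is feasible, then $T\preceq U$.*

*Proof.* Write $q=Uh'$, with $h'\in\Delta$ almost surely. The joint hull of the two simplices is a $(C-1)$-dimensional polytope in the hyperplane $\mathbf 1^\top v=1$. Fix one of its facets. There is a vector $z\ne0$ such that $z^\top v\ge0$ on the hull, with equality exactly on that facet. The columns of $T$ and $U$ on the facet linearly span $z^\perp$. Put
$$S=\{i:z^\top T_i>0\},\qquad S'=\{j:z^\top U_j>0\}.$$
Both sets are nonempty by invertibility. Almost surely,
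$$\sum_{i\in S}(z^\top T_i)h_i=z^\top q=\sum_{j\in S'}(z^\top U_j)h'_j.$$
All coefficients here are positive, so for some constant $M$,
$$h'_{S'}\le Mh_S.\tag{4}$$

Consider the subspaces
$$E=\{g:g^\top T_i=0\text{ for all }i\notin S\},\qquad E'=\{g:g^\top U_j=0\text{ for all }j\notin S'\}.$$
Their dimensions are $|S|$ and $|S'|$. A vector in both is orthogonal to every column on the facet, so $E\cap E'=\mathbb Rz$. Therefore
$$\dim(E+E')=|S|+|S'|-1.$$

For $g\in E$, the quantity $|g^\top q|$ is at most a constant times $h_S$. For $g\in E'$, it is at most a constant times $h'_{S'}$, and hence a constant times $h_S$ by (4). Since $g^\top q=(T^\top g)^\top h$, we obtain $T^\top(E+E')\subseteq V(S)$. Consequently,
$$|S|+|S'|-1\le\dim V(S)\le b(|S|).$$
If $|S|=1$, this gives $|S'|=1$. If $|S|\ge2$, it gives $|S'|\le|S|-1$. The facet contains $C-|S|$ columns of $T$ and $C-|S'|$ columns of $U$, as Definition 2 requires. ∎

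**Lemma 2.** *If $T\preceq U$ and $U\preceq T$, then $U$ is a column permutation of $T$.*

*Proof.* Every facet of the joint hull must contain exactly $C-1$ columns of each matrix. Thus every facet inequality of the hull is one of the $C$ facet inequalities of $\mathrm{Sim}\{T\}$. A polytope of dimension $C-1$ has at least $C$ facets, so all $C$ inequalities occur and the hull equals $\mathrm{Sim}\{T\}$. By the same argument, it equals $\mathrm{Sim}\{U\}$. ∎

By Lemma 1, the true matrix $T$ solves (1). By Lemma 2, any other solution is a column permutation of $T$. Column $j$ of $T$ has its unique maximum in row $j$, so only the identity permutation keeps the matrix in $\mathbb T$. Finally, $h=T^{-1}q$. ∎

### A.4 Proof of Theorem 3

Let $K$ belong to an admissible assumption $\mathcal A$, and suppose $|\mathrm{cl}(S)|>b(|S|)$. The set $N=\mathrm{cl}(S)\setminus S$ has at least $\max(1,|S|-1)$ elements. Summing their domination inequalities gives $v_N\le Mv_S$ on $K$, for some $M>0$.

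Multiply the coordinates in $S$ by $3M/2$. The resulting cone belongs to $\mathcal A$ and satisfies $v_N\le\frac23v_S$. By Theorem 1, $\mathcal A$ is not identifying. This proves the necessity of (2).

For a regular cone, (2) is the same as being sufficiently exclusive. That assumption is admissible, and it is identifying by Theorem 2. Together with necessity, this proves the equivalence for regular cones.

It remains to show that $K^\varepsilon$ is regular and has the same sets $\mathrm{cl}(S)$ as $K$. An inequality $v_j\le Mv_S$ on $K$ gives $v_j\le(1+\varepsilon)Mv_S$ on $K^\varepsilon$. Since also $K\subseteq K^\varepsilon$, the sets $\mathrm{cl}(S)$ agree.

Now suppose $|y^\top v|\le Mv_S$ on $K^\varepsilon$. For $v\in K$, apply this inequality to $v$ and to $v+\varepsilon v_je_j$. The triangle inequality gives
$$\varepsilon|y_j|v_j\le(2+\varepsilon)Mv_S.$$
Thus $y_j\ne0$ implies $j\in\mathrm{cl}(S)$, so $K^\varepsilon$ is regular. ∎

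### A.5 Proof of Theorem 4

**Case $s<C/2$.** Fix $S$ with $|S|=k\ge1$. Let $W$ be the projection of $V(S)$ onto the $C-k$ coordinates outside $S$. Its dimension is $t=\dim V(S)-k$. If $t=0$, there is nothing to prove.

Otherwise, choose a nonzero $w\in W$ that vanishes on $t-1$ prescribed coordinates. Replacing $w$ by $-w$ if needed, assume it has at least as many negative entries as positive ones. Then it has a negative entry, and at least $(C-k+t-1)/2$ of its entries are nonpositive.

Suppose at least $s$ entries were nonpositive. Choose $s$ of them, including a negative one, and take $v\in K$ with exactly that support. Any $y\in V(S)$ projecting to $w$ would satisfy $y^\top v<0$ while $v_S=0$, which is impossible. Hence
$$C-k+t-1\le2(s-1)\le C-3.$$
This gives $t\le k-2$, so $\dim V(S)\le2k-2$. The cone is sufficiently exclusive, and Theorem 2 applies.

**Case $s>C/2$.** Take $|S|=C-s+1$, and let $N$ be its complement. Then $|N|=s-1\ge\max(1,|S|-1)$. Every set of $s$ classes meets $S$, so
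$$\{v\ge0:v_N\le\tfrac23v_S\}\in\mathcal A_s.$$
By Theorem 1, $\mathcal A_s$ is not identifying.

**Case $s=C/2$.** Here $C\ge4$. Let $Z$ be the cyclic shift $Ze_j=e_{j+1}$, and put
$$T=\frac{\mathbf 1\mathbf 1^\top+I-Z}{C},\qquad T'=\frac{\mathbf 1\mathbf 1^\top+I-Z^{-1}}{C}.$$
These matrices are distinct and column-stochastic. Their diagonal entries are $2/C$, and their other entries are $0$ or $1/C$. Their eigenvalues are $1$ and the numbers $(1-\zeta)/C$, where $\zeta\ne1$ is a $C$th root of unity. Hence both lie in $\mathbb T$.

Take one instance for each set $A$ of $s$ classes, with equal masses. Writing $\mathbf 1^A$ for the indicator vector of $A$, set
$$h(A)=\mathbf 1^A/s,\qquad h'(A)=Z(\mathbf 1-\mathbf 1^A)/s.$$
Both maps range over all uniform distributions on $s$ classes, so both models satisfy $\mathcal A_s$. The identity
$$(I-Z^{-1})Z(\mathbf 1-\mathbf 1^A)=(I-Z)\mathbf 1^A$$
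gives $Th=T'h'$. ∎

### A.6 Proof of Theorem 5

(a) If $\dim V(S)>b(|S|)$, choose a subspace $W\subseteq V(S)$ of dimension $b(|S|)+1$. Expanding in a basis gives one integer $M$ such that $|y^\top v|\le Mv_S$ for all unit $y\in W$ and all $v\in K$. Then $\omega_M=0$, so there is no exponential margin.

Conversely, suppose $h$ takes finitely many values and $K$ is sufficiently exclusive. Then $V(S)$ is the kernel of the seminorm
$$y\mapsto\mathbb E\big[\,|y^\top h|\ ;\ h_S=0\,\big].$$
On unit vectors orthogonal to $V(S)$, this seminorm is at least some $c>0$, which we may choose to work for all $S$. Every subspace of dimension $b(|S|)+1$ contains such a vector. Hence $\omega_M\ge c$ for all $M$, which gives an exponential margin.

(b) The integrands defining $\omega_M$ are $(M+1)$-Lipschitz in $v$, so $\omega_M$ is continuous for $\mathcal W$. The sets $\mathcal N_j$ are therefore compact, and they increase with $j$. Let $\rho$ be the law of $q(X)$, and let the law of $h(X)$ lie in $\mathcal N_{j_0}$.

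We first claim that, for $U^{(n)}\in\mathbb T$ and $\nu_n\in\mathcal N_{j_0}$,
$$\mathcal W(U^{(n)}_\#\nu_n,\rho)\to0\quad\Longrightarrow\quad U^{(n)}\to T.\tag{5}$$
By compactness, it suffices to consider a subsequential limit $(U,\nu)$. It satisfies $U_\#\nu=\rho$ and $\nu\in\mathcal N_{j_0}$. The matrix $U$ is column-stochastic, with $U_{jj}\ge U_{ij}$ for all $i,j$.

A vector orthogonal to $K$ lies in $V(\{1\})\cap V(\{2\})=\{0\}$. Hence the support of $\rho$ spans $\mathbb R^C$, and $U$ is invertible. It follows that $U^{-1}q(X)$ has law $\nu$, whose cone is sufficiently exclusive by (a). Applying Lemma 1 in both directions, and then Lemma 2, shows that $U$ is a column permutation of $T$. The strict dominance of $T$ forces $U=T$. This proves (5).

Next, partition $\Delta$ into $O(\delta^{-(C-1)})$ cells of diameter $\delta$. This shows that the empirical law of $n$ independent draws from $\rho$ is at expected distance $O(\delta+\delta^{-(C-1)/2}n^{-1/2})$ from $\rho$. Taking $\delta=n^{-1/(C+1)}$ gives
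$$\mathbb E\,\mathcal W(\hat\rho_n,\rho)\le\mathbb E\|\hat q_n(X)-q(X)\|_1+O(n^{-1/(C+1)})=o(\lambda_n).$$
Thus $\mathcal W(\hat\rho_n,\rho)\le\lambda_n/4$ with probability tending to one. On this event, comparison with the true model bounds the selected objective value by $(j_0+\frac12)\lambda_n$. Therefore
$$\hat\jmath\le j_0,\qquad \mathcal W((\hat T_n)_\#\hat\nu,\rho)\le(j_0+1)\lambda_n.$$
By (5), $\hat T_n\to T$ in probability. It follows that $\mathbb E_X\|\hat T_n^{-1}\hat q_n(X)-h(X)\|_1\to0$ in probability, and this quantity bounds the excess risk of the classifier. ∎

### A.7 Proof of Proposition 2

(a) Let $\varphi$ be the standard Gaussian density. The joint density of $(X,Y)$ at $(x,j)$ is $\varphi(x)a_je^{\langle m_j,x\rangle}$, for constants $a_j>0$. Let $H$ be the set of classes whose means lie in $\mathrm{conv}\{m_i:i\in S\}$. Convexity of the exponential gives $H\subseteq\mathrm{cl}(S)$.

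We claim that there is a constant $c_0$ such that, for every unit vector $y$ vanishing on $H$ and every $M\ge1$,
$$\mathbb E\big(|y^\top h|-Mh_S\big)_+\ge\exp\!\big(-c_0(1+\log M)^2\big).\tag{6}$$
Choose $j$ with $|y_j|\ge C^{-1/2}$. Since $j\notin H$, there are a unit vector $u$ and $\gamma>0$ such that $\langle m_j-m_i,u\rangle\ge\gamma$ for all $i\in S$. There are finitely many pairs $(j,S)$, so all constants below can be chosen uniformly.

The functions $e^{\langle m_k,\xi\rangle}$ are linearly independent on the unit ball $B$. Hence, for some $c_1>0$ and all $\alpha\in\mathbb R^C$,
$$\int_B\Big|\sum_k\alpha_ke^{\langle m_k,\xi\rangle}\Big|\,d\xi\ge c_1\|\alpha\|_\infty.$$
Substituting $x=tu+\xi$, with $t\ge0$, gives constants $c_3\ge c_2>0$ such that
$$\int_{tu+B}\Big(\Big|\sum_ky_ka_ke^{\langle m_k,x\rangle}\Big|-M\sum_{i\in S}a_ie^{\langle m_i,x\rangle}\Big)dx\ \ge\ e^{t\langle m_j,u\rangle}\big(c_2-c_3Me^{-\gamma t}\big).$$
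Take $t=\gamma^{-1}\log(2c_3M/c_2)$, so that the last factor is $c_2/2$. Taking the positive part can only increase the integrand, and $\varphi\ge(2\pi)^{-d/2}e^{-(t+1)^2/2}$ on $tu+B$. This proves (6).

By (6), no nonzero vector in $V(S)$ vanishes on $H$. Since $V(S)$ contains $e_j$ for each $j\in H$, it equals their span. Thus $K$ is regular and $\mathrm{cl}(S)=H$.

If (2) holds, every subspace of dimension $b(|S|)+1$ contains a unit vector vanishing on $H$. Since $(1+\log M)^2\le2M$, inequality (6) gives an exponential margin.

(b) Put $\ell=C/2+1$. Let $p_1,\dots,p_\ell$ be the vertices of a regular polygon in cyclic order, and let $o$ be the midpoint of the edge $p_1p_\ell$. For $1<i<\ell$, add the interior point
$$p_i'=(1-\delta)p_i+\delta o.$$
These $2\ell-2=C$ points are the means. We say that $p_i$ and $p_i'$ both have index $i$. Choose $\delta>0$ so small that each $p_i'$ lies outside $\mathrm{conv}\{p_k:k\ne i\}$. That hull contains all means whose index differs from $i$.

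Identify each class with its mean, and suppose a mean outside $S$ lies in $\mathrm{conv}(S)$. It cannot be a vertex of the polygon, so it is some $p_i'$. The choice of $\delta$ forces $p_i\in S$.

The line through $p_i$ and $o$ strictly separates the means of smaller index from those of larger index. If $S$ missed either side, then $\mathrm{conv}(S)$ would meet this line only at $p_i$ and could not contain $p_i'$. Hence $i$ is an index occurring in $S$ that is neither the smallest nor the largest. There are at most $\max(0,|S|-2)$ such indices. This proves (2), so $K$ is sufficiently exclusive by part (a).

Each of the $C/2-1$ interior classes is dominated by the vertex classes. Its posterior is therefore bounded away from one.

Finally, fix an interior class $j$ and any $i\ne j$. For some $c>0$ we have $\max_k\langle m_k-m_j,x\rangle\ge c\|x\|_2$, so $h_j(x)\to0$ as $\|x\|_2\to\infty$. Since $h$ is positive and continuous, a point in the support of $h(X)$ with $i$th coordinate zero can only be a limit along $\|x\|_2\to\infty$. Its $j$th coordinate is then zero as well. This property passes to nonnegative combinations, so $\mathbf 1-e_i\notin K$. Thus $\mathcal R\not\subseteq K$, and Proposition 1(a) shows that no positive $T$ has minimum volume. ∎
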